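# Lower Bounds on Epistemic Uncertainty in Gaussian Process Ensembles with Independent Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian ensembles measure epistemic uncertainty by the mutual information between their parameters and a held-out response. We ask how far this quantity can fall when Gaussian noise is replaced by a flexible noise model. We assume a Gaussian process prior and conditionally independent additive noise with finite entropy and no larger average variance. All uncertainties are averaged over the prior. For replicated designs, Gaussian noise minimizes the average leave-one-out uncertainty at every sample size. For any design with scalar responses, this average is at least $\max\{\bar H/2,\ \frac1{64}\log\frac1{1-\bar H}\}$, where $\bar H$ is the mean leverage of the Gaussian model. The first term is sharp at low leverage, and the second has the correct order at high leverage. No constant-factor comparison holds at individual locations. These bounds build on an inequality valid for Gaussian signals and all independent noise laws: a random fraction $p$ of the data carries at most as much information as the full data with the signal scaled by $\sqrt p$.

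## 1 Introduction

An ensemble used for decisions should report how much of its predictive uncertainty comes from limited knowledge of the model. This *epistemic uncertainty* is commonly measured by the mutual information between the parameters and a new response [2]. Its prior average is also the smallest expected excess log-loss that any predictor can achieve [3].

The Bayesian nonparametric ensemble (BNE) of Liu, Paisley, Kioumourtzoglou and Coull [1] splits this quantity into three terms. One is due to the ensemble weights, one to a residual Gaussian process $\delta$, and one to a calibration function $G$ that frees the noise distribution. The last term is the epistemic uncertainty of the full model minus that of the model with Gaussian noise. All three are stated in [1] to be non-negative, as their interpretation requires.

The sign of the last term does not follow from the nesting of the two models, because changing the noise has two opposing effects. A new response may carry more information about the regression function, which raises the mutual information. The training responses may also carry more, which lowers it. Classical results show that Gaussian noise minimizes the information in a *whole sample* [4, 5]. Epistemic uncertainty is a difference of two such informations, and those results do not control it. Supplementary Section A reviews the earlier work.

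We give finite-sample bounds that need no smoothness of the noise density and no spectral condition on the kernel. Our contributions are:

1. For Gaussian signals in independent noise, we prove that deleting data at random loses at least as much information as weakening the signal (Section 3.1).
2. Under the assumptions of Section 2, we show that the structural term is non-negative on average in replicated designs. In all scalar designs, we bound the average epistemic uncertainty from below at both low and high leverage (Sections 3.2 and 3.3).
3. For i.i.d. designs and noise, we prove that the information in a rescaled regression experiment increases monotonically to its white noise limit (Section 3.4).
4. We show that pointwise non-negativity fails (Section 4), and we bound the excess log-loss at a new random location (Section 5).

## 2 Ensembles with an Unknown Noise Distribution

**Prediction function.** BNE combines base predictors $f_k$ as $\mu(x)=\sum_k f_k(x)\omega_k+\delta(x)$, with independent centered Gaussian priors on $\omega$ and $\delta$. For fixed hyperparameters, $\mu$ is a centered Gaussian process. We use no other property of it.

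**Noise distribution.** The response has conditional distribution function $G[\Phi((y-\mu(x))/\sigma)]$, where $G$ may depend on $x$. The model is therefore additive:
$$Y_i=\mu_i+\epsilon_i,\qquad \mu_i=\mu(x_i),\qquad i=1,\dots,n,$$
and $G$ determines the laws of the $\epsilon_i$. We also allow $Y_i$ to be a vector, such as one round of readings from a network of monitors. Write $\mu_i=A_i\theta$ with $\theta\sim N(0,I_d)$. Stacking the $A_i$ into a matrix $A$ gives the kernel matrix $K=AA^\top$.

**Uncertainty measures.** Let $\mathcal I$ denote mutual information in nats, and let $Y_{-i}$ be the data without $Y_i$. The expected epistemic uncertainty at $x_i$ is
$$U_i=\mathcal I\big((\mu,G);Y_i\mid Y_{-i}\big).$$
Let $U_i^0$ be its value under $N(0,\sigma^2I)$ noise. The expected *structural uncertainty due to $G$* is $\Delta_i=U_i-U_i^0$.

Put $H=K(K+\sigma^2I)^{-1}$. For scalar responses, $H_{ii}$ is the leverage of $x_i$, and
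$$U_i^0=-\tfrac12\log(1-H_{ii}).$$
The *effective dimension* is $\operatorname{tr}H$, and the *mean leverage* is $\bar H=\operatorname{tr}H/n$.

**Model summary.** Unless stated otherwise, we assume:

- **(A1)** $\mu$ is a centered Gaussian process with a fixed kernel, independent of $(G,\epsilon)$.
- **(A2)** Given $G$, the $\epsilon_i$ are independent, each with finite covariance and finite differential entropy.
- **(A3)** $E\operatorname{Cov}(\epsilon_i\mid G)\preceq\sigma^2I$ for every $i$.

The prior on $G$ is otherwise arbitrary. The noise may be biased, skewed, multimodal or heteroscedastic. Some condition like (A3) is needed, since sufficiently large Gaussian noise makes every $U_i$ close to zero.

## 3 Characterizing Epistemic Uncertainty

### 3.1 Deleting Data versus Weakening the Signal

We first fix the noise laws. Write $Y_i^s=\sqrt s\,A_i\theta+\epsilon_i$. For $B\subseteq[n]$, put $M_B(s)=E\operatorname{Cov}(\theta\mid Y_B^s)$.

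**Theorem 1 (Deletion versus Attenuation).** *Let $\theta\sim N(0,I_d)$ and $\epsilon_1,\dots,\epsilon_n$ be independent, with arbitrary laws for the $\epsilon_i$. Let $S\subseteq[n]$ be an independent random set with $P(i\in S)\le p$ for every $i$, where $0<p\le1$. Then*
$$M_{[n]}(ps)\preceq E_S\,M_S(s)\qquad(s>0),\tag{1}$$
$$E_S\,\mathcal I(\theta;Y_S)\le\mathcal I(\theta;Y^p).\tag{2}$$

The proof is in Section B. It builds an ensemble from the weakened data. Each member sees a random subset of the responses, perturbed by a fresh draw from the prior. Averaging the members reduces the error covariance by a factor $p$ or better.

For Gaussian noise, (2) follows from concavity of the log-determinant. The theorem requires neither a density nor any moment of the noise.

### 3.2 The Sign of Structural Uncertainty

Let $L=A^\top(K+\sigma^2I)^{-1}$, so that $LY$ is the posterior mean of $\theta$ in the Gaussian model. Define
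$$R=E\big|E[\theta\mid Y,G]-L(Y-E[\epsilon\mid G])\big|^2.$$
This is the expected squared kernel norm of the correction that $G$ makes to the fitted function, once the noise mean is removed.

**Theorem 2 (Structural Uncertainty).** *Under (A1)–(A3), for every design with $n\ge2$,*
$$\frac1n\sum_iU_i\ \ge\ -\frac12\log\det\Big(I-\frac Hn\Big)+\frac R{2n}.\tag{3}$$

*(a) If the design is replicated, meaning $A_1=\dots=A_n$, then $\sum_i\Delta_i\ge R/2\ge0$. Suppose also that the $\epsilon_i$ are identically distributed given $G$ and that $A_1A_1^\top$ is nonsingular. Then every $\Delta_i$ is strictly positive, unless for almost every $G$ the noise is Gaussian with covariance $\sigma^2I$.*

*(b) For any design with scalar responses,*
$$\sum_iU_i\ge\frac{\operatorname{tr}H+R}{2},\qquad \sum_i\Delta_i\ge\frac R2-\sum_i(U_i^0)^2.$$

The proof is in Section C. Part (a) says that the worst additive noise lemma [4, 5] holds for each additional i.i.d. replicate, under every Gaussian prior. Part (b) says that, without replication, the total structural term can be negative only by a second-order amount.

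### 3.3 Uncertainty at High Leverage

The bound $\bar H/2$ on average uncertainty never exceeds $1/2$, whereas $U_i^0$ diverges as the model approaches interpolation. The next result shows that no admissible noise model removes this divergence.

**Theorem 3 (High Leverage).** *Under (A1)–(A3), for any design with $n\ge2$ scalar responses,*
$$\frac1n\sum_iU_i\ \ge\ \max\Big\{\frac{\bar H}2,\ \frac1{64}\log\frac1{1-\bar H}\Big\}.$$

Suppose all leverages are equal, as for a stationary kernel on a regular periodic grid. Let $U^0$ be the common Gaussian uncertainty. Then
$$\max\Big\{U^0-(U^0)^2,\ \frac{U^0}{32}\Big\}\ \le\ \inf\ \frac1n\sum_iU_i\ \le\ U^0,$$
where the infimum runs over all noise models satisfying (A1)–(A3). So Gaussian noise is extremal up to a universal factor at every signal-to-noise ratio. The factor tends to one at low leverage.

The logarithmic bound needs a separate argument, given in Section D. It reveals the values $\mu_j$ one at a time. A symmetric inequality for pairs of locations then shows that the remaining locations must keep losing uncertainty.

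### 3.4 Monotone Convergence to White Noise

Let $P$ have full support on a compact metric space. Let the kernel $k$ of $\mu$ be continuous and nonzero, with positive Mercer eigenvalues $\lambda_j$ and orthonormal eigenfunctions $e_j$ in $L^2(P)$.

For a scalar noise law, let $J=\int(f')^2/f$ be its Fisher information. Set $J=\infty$ if the law has no absolutely continuous density $f$.

**Theorem 4 (Monotone Convergence).** *Let the $X_i\sim P$ be i.i.d., let the $\epsilon_i$ be i.i.d. with an arbitrary law, and let both sequences and $\mu$ be independent. Then*
$$\mathcal I_n=\mathcal I\Big(\mu;\ \big(X_i,\ n^{-1/2}\mu(X_i)+\epsilon_i\big)_{i\le n}\Big)$$
*is non-decreasing in $n$, and $\mathcal I_n\to\frac12\sum_j\log(1+J\lambda_j)$.*

The proof is in Section E. The limit is the information in a Gaussian white noise experiment, as asymptotic equivalence suggests [18, 19]. The new assertion is that the approach is monotone, as it is for entropy in the central limit theorem [11].

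## 4 Examples

**Averaging over locations is necessary.** Take $\mu(x)=\omega x$ with $\omega\sim N(0,1)$. Let the noise be uniform on $[-\frac12,\frac12]$, so that $\sigma^2=1/12$. Place $N\ge2$ observations at $x=1$ and one at $x=a>0$.

The first $N$ responses confine $\omega$ to an interval of length $\ell$. This length is one minus the range of their errors, so $E\ell=2/(N+1)$. The last response then lies in an interval of length $1+a\ell$, and its noise has entropy zero. Hence
$$U_{N+1}\le\log\Big(1+\frac{2a}{N+1}\Big),\qquad U^0_{N+1}=\frac12\log\Big(1+\frac{a^2}{N+\sigma^2}\Big).$$
The same argument gives $U_i\le2/N$ for $i\le N$. Now let $N\to\infty$.

- For $a=N^{1/3}$, all leverages tend to zero, yet $U_{N+1}/U^0_{N+1}\to0$. The structural term cancels almost all of the Gaussian uncertainty at that location.
- For $a=N$, we have $\sum_iU_i\le2+\log3$ and $\sum_iU_i^0\ge\frac12\log N$. Thus $\sum_i\Delta_i\to-\infty$, and the bound in Theorem 3 cannot be replaced by a constant multiple of the average $U_i^0$.

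Both conclusions persist if the Gaussian noise law receives a small enough prior probability $\pi>0$. Indeed, $U_i$ then increases by at most $\pi U_i^0$ plus the binary entropy of $\pi$. The example rules out non-negativity for general priors on $G$. It does not use the particular constrained Gaussian process prior of [1].

**The hypotheses of Theorem 1 cannot be dropped.** Take $p=1/2$.

For a non-Gaussian signal, let $n=1$, let $\mu_1$ be uniform on $\{0,\sqrt2\}$, and let $\epsilon_1$ be uniform on $\{1,2,3\}$. With $P(1\in S)=1/2$, the two sides of (2) are $\frac12\log2$ and $\frac13\log2$.

For dependent noise, let $\mu_1=\mu_2$ and $\epsilon_1=\epsilon_2$ be standard normal, and let $S$ be a uniform singleton. The two sides are $\frac12\log2$ and $\frac12\log\frac32$.

## 5 Application: Prediction at a New Location

Take $P$ and $k$ as in Section 3.4, and put $\kappa^2=\sup_xk(x,x)$. Draw $X_1,\dots,X_{n+1}$ i.i.d. from $P$, independently of $(\mu,G)$, with $n\ge1$. Suppose that (A1)–(A3) hold given the design and that the law of $\epsilon_i$ depends only on $(G,X_i)$. Let $v_n$ be the Gaussian model's posterior variance of $\mu(X_{n+1})$ after $n$ observations.

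**Corollary 5 (Uncertainty Floor).** *In this setting,*
$$\mathcal I\big((\mu,G);Y_{n+1}\mid Y_{1:n},X_{1:n+1}\big)\ \ge\ \frac12E\frac{v_n}{v_n+\sigma^2}\ \ge\ \frac12\sum_j\frac{\lambda_j}{n\lambda_j+\sigma^2+\kappa^2}.$$

The proof is in Section C. The left side is the Bayes risk of predictive density estimation under Kullback–Leibler loss. The right side therefore bounds the prior-averaged excess log-loss of every method, Bayesian or not. It also gives a check on approximate inference: on data simulated from the prior, an exact posterior cannot report less expected epistemic uncertainty than this.

The bound extends to priors that are Gaussian given a latent parameter, such as a length scale or the hidden layers of a network. Conditioning on that parameter can only decrease the mutual information. If the hypotheses hold conditionally, we may apply the corollary and average.

## 6 Discussion and Future Work

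Under (A1)–(A3), the structural term of [1] is non-negative on average in replicated designs, and non-negative up to second order in general scalar designs. At a single location it must be read as a signed quantity. These statements concern prior averages. They do not cover each realized dataset or a fixed true regression function.

We have not determined the sharp constant at high leverage. A natural conjecture for scalar responses is
$$\sum_i\big(1-e^{-2U_i}\big)\ge\operatorname{tr}H.$$
Gaussian noise gives equality for every design. The conjecture would replace $1/64$ by $1/2$ in Theorem 3, and would be a leave-one-out counterpart of the Zamir–Feder inequality [23].

---

# Supplementary Material

## A Related Work

**Information and learning curves.** The worst noise lemma [4, 5], the Zamir–Feder inequality [23] and the results of [6, 7, 20] concern entire samples. The learning curves of [8, 9] concern a single prediction, under Gaussian noise. Xu and Raginsky [3] develop upper bounds on the Bayesian excess risk. Recent work on the limits of the decomposition [24] treats finite ensembles of classifiers.

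**Variance drop.** The closest earlier work is that of Kagan, Yu, Barron and Madiman [10]. By averaging estimators built from subsamples, they prove inequalities for the Pitman estimator of a location parameter. In particular, $n$ times its variance decreases with $n$. Our proof of (1) adapts their argument to regression with a Gaussian prior.

The underlying variance drop lemma goes back to Hoeffding and to [11, 12, 15]. Integrating a mean squared error inequality to obtain an entropy inequality follows [13, 14]. The ensemble in Section B combines bagging [16] with randomized priors [17].

## B Proof of Theorem 1

**The covariance inequality.** After rescaling $A$, we may take $s=1$. Put $m_B(y)=E[\theta\mid Y_B=y]$ and
$$g_B(\theta,\epsilon)=\theta-m_B(A_B\theta+\epsilon_B).$$
This error has mean zero and covariance $M_B(1)$. It depends only on $(\theta,\epsilon_B)$.

Let $\theta'$ be an independent copy of $\theta$. From $Y^p$, form the estimator
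$$\widehat\phi=E_{S,\theta'}\,m_S\big(Y_S^p+\sqrt{1-p}\,A_S\theta'\big).$$
Since $E\theta'=0$,
$$\sqrt p\,\theta-\widehat\phi=E_{S,\theta'}\,g_S\big(\sqrt p\,\theta+\sqrt{1-p}\,\theta',\epsilon\big).$$

Fix $w\in\mathbb R^d$. Expand $w^\top g_B=\sum_{r,T}g_B^{r,T}$ orthogonally, by Hermite degree $r$ in $\theta$ and Hoeffding component $T\subseteq[n]$ in the noises. A term vanishes unless $T\subseteq B$, and the term $(0,\emptyset)$ always vanishes.

By Mehler's formula, averaging over $\theta'$ multiplies degree $r$ by $p^{r/2}$. Cauchy–Schwarz in $S$ then gives
$$E\big(w^\top(\sqrt p\,\theta-\widehat\phi)\big)^2=\sum_{r,T}p^r\big\|E_Sg_S^{r,T}\big\|_2^2\le\sum_{r,T}p^rP(T\subseteq S)\,E_S\big\|g_S^{r,T}\big\|_2^2.$$
For $(r,T)\ne(0,\emptyset)$ we have $p^rP(T\subseteq S)\le p$. So the right side is at most $p\,w^\top E_SM_S(1)w$. By optimality of the posterior mean, the left side is at least $p\,w^\top M_{[n]}(p)w$. This proves (1).

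**Lemma B.1.** *For any noise independent of $\theta$, with both sides possibly infinite,*
$$\mathcal I(\theta;Y_B^s)=\frac12\int_0^s\big(d-\operatorname{tr}M_B(t)\big)\frac{dt}t.$$

*Proof.* Take $s=1$ by rescaling. Let $V_\gamma=\sqrt\gamma\,\theta+Z$, with $Z$ independent and standard normal. The I-MMSE formula [14] states that, for any input with finite second moment,
$$\mathcal I(\theta;V_\gamma)=\frac12\int_0^\gamma E|\theta-E[\theta\mid V_g]|^2\,dg.$$
Apply it to the prior and to the posterior given $Y_B$.

Given $V_g$, the vector $\theta$ is a known shift of $N(0,I/(1+g))$. Its mean squared error given $(Y_B,V_g)$ is therefore $(1+g)^{-1}\operatorname{tr}M_B(1/(1+g))$. Hence
$$\mathcal I(V_\gamma;Y_B)=\mathcal I(\theta;V_\gamma)-\mathcal I(\theta;V_\gamma\mid Y_B)=\frac12\int_0^\gamma\frac{d-\operatorname{tr}M_B(1/(1+g))}{1+g}\,dg.$$
As $\gamma\to\infty$, the left side tends to $\mathcal I(\theta;Y_B)$, by data processing and lower semicontinuity. Substitute $t=1/(1+g)$. ∎

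**The information inequality.** By Lemma B.1 and (1),
$$E_S\,\mathcal I(\theta;Y_S)\le\frac12\int_0^1\big(d-\operatorname{tr}M_{[n]}(pt)\big)\frac{dt}t=\mathcal I(\theta;Y^p).\qquad∎$$

## C Proofs of Theorem 2 and Corollary 5

**Proof of (3).** The chain rule gives $U_i\ge\mathcal I(\theta;Y_i\mid Y_{-i},G)$. Fix $G$. By (A2), $\mathcal I(\theta;Y)$ is then finite.

Apply (2) with one uniformly chosen index deleted, so that $p=1-1/n$:
$$\frac1n\sum_i\mathcal I(\theta;Y_i\mid Y_{-i})\ge\mathcal I(\theta;Y)-\mathcal I(\theta;Y^p).$$
Write $\theta=\sqrt p\,\theta'+n^{-1/2}\theta''$ with independent standard normal vectors. By the chain rule, the right side equals $\mathcal I(\theta'';Y)$.

Let $C_G$ be the covariance of $E[\theta\mid Y]$. Since $E[\theta''\mid Y]=n^{-1/2}E[\theta\mid Y]$, we have $E\operatorname{Cov}(\theta''\mid Y)=I-C_G/n$. The Gaussian maximum entropy bound gives
$$\mathcal I(\theta'';Y)\ge\Psi(C_G),\qquad\Psi(C)=-\tfrac12\log\det(I-C/n).$$
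The function $\Psi$ is convex and increasing in the positive semidefinite order. Averaging over $G$ gives $n^{-1}\sum_iU_i\ge\Psi(C)$, where $C=EC_G$.

By (A2) and (A3), the error $\theta-L(Y-E[\epsilon\mid G])$ has second moment matrix at most
$$(I-LA)(I-LA)^\top+\sigma^2LL^\top=I-LA.$$
By orthogonality, that second moment matrix equals $I-C+Q$, where $Q\succeq0$ and $\operatorname{tr}Q=R$. So $C\succeq LA+Q$.

Since $\nabla\Psi(LA)\succeq I/(2n)$, convexity gives $\Psi(C)\ge\Psi(LA)+R/(2n)$. The matrices $LA$ and $H=AL$ have the same nonzero eigenvalues. This proves (3).

**Proof of (a).** Put $D=A_1^\top A_1/\sigma^2$. Then $LA=nD(I+nD)^{-1}$, so
$$\Psi(LA)=\frac12\log\frac{\det(I+nD)}{\det(I+(n-1)D)}=U_i^0.$$
This proves the first claim.

Under the additional assumptions, all $\Delta_i$ are equal. If they vanish, then $R=0$. Put $K_1=A_1A_1^\top$, and choose coordinates with $A_1=K_1^{1/2}$. Fix $G$ outside a null set, center the noise, and let $\bar Y$ be the average response. Then
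$$E[\theta\mid Y]=(K_1+\sigma^2I/n)^{-1}K_1^{1/2}\bar Y.$$

Let $\varphi$ be the characteristic function of $\bar Y$. Gaussian integration by parts gives $E[\theta e^{\mathrm it^\top\bar Y}]=\mathrm iK_1^{1/2}t\,\varphi(t)$. Combining the two identities yields
$$\nabla\varphi(t)=-(K_1+\sigma^2I/n)\,t\,\varphi(t).$$
So $\bar Y\sim N(0,K_1+\sigma^2I/n)$. Dividing out the signal, the characteristic function of the noise satisfies $\varphi_\epsilon(t)^n=e^{-n\sigma^2|t|^2/2}$. By continuity, the noise is $N(0,\sigma^2I)$.

**Proof of (b).** The first inequality follows from (3) and $-\log(1-x)\ge x$. The second follows from
$$H_{ii}/2=(1-e^{-2U_i^0})/2\ge U_i^0-(U_i^0)^2.\qquad∎$$

**Proof of Corollary 5.** Apply (b) to $N=n+1$ points and average over the design. Exchangeability and $H_{NN}=v_n/(v_n+\sigma^2)$ give the first inequality.

For the second, let $u_j=(e_j(X_i))_{i\le N}$ and $\Sigma=K+\sigma^2I$. Mercer's theorem gives $\operatorname{tr}H=\sum_j\lambda_ju_j^\top\Sigma^{-1}u_j$. By Cauchy–Schwarz,
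$$E\,u_j^\top\Sigma^{-1}u_j\ge\frac{(E|u_j|^2)^2}{E\,u_j^\top\Sigma u_j}\ge\frac{N^2}{Nn\lambda_j+N(\kappa^2+\sigma^2)}.$$
Multiply by $\lambda_j/(2N)$ and sum over $j$. ∎

## D Proof of Theorem 3

### D.1 A Symmetric Sensitivity Inequality

**Lemma D.1.** *Let $\theta$ be a standard normal vector, and let $\beta_i=a_i^\top\theta$ with $a_i\ne0$. Let $Y_i=\beta_i+\epsilon_i$, where the noises are independent of each other and of $\theta$ and have bounded positive densities. Put*
$$T_{ij}=\mathcal I(\beta_j;Y_i\mid Y_{-i}),\qquad D_j=E\big|E[\theta\mid\beta_j,Y_{-j}]-E[\theta\mid Y_{-j}]\big|^2.$$
*Then, for every $j$,*
$$\sum_{i\ne j}(T_{ij}+T_{ji})+\frac{D_j}6\ge\frac1{12}.$$

*Proof.* Write $F(b\mid\cdot)$ for conditional distribution functions of $\beta_j$, and put $V=F(\beta_j\mid Y_{-j})$. This variable is uniform on $[0,1]$ and independent of $Y_{-j}$. It is a function of the independent variables $\theta$ and $(\epsilon_i)_{i\ne j}$. The Efron–Stein inequality gives
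$$\frac1{12}\le E\operatorname{Var}(V\mid\epsilon)+\sum_{i\ne j}E\operatorname{Var}(V\mid\theta,\epsilon_{-i}).\tag{4}$$

*The noise terms.* Fix $i\ne j$. Let $W$ contain all responses except $Y_i$ and $Y_j$. Define
$$\widetilde F(b)=\int F(b\mid W,Y_j=y)\,P(Y_j\in dy\mid W,\beta_i).$$
The variable $\widetilde F(\beta_j)$ does not involve $\epsilon_i$. Compare it with
$$F(b\mid Y_{-j})=\int F(b\mid W,Y_i,Y_j=y)\,P(Y_j\in dy\mid W,Y_i).$$
Changing first the integrand and then the measure shows that the two functions differ by at most $\tau_1+\tau_2$, uniformly in $b$. Here
$$\tau_1=E\big[\mathrm{TV}(P_{\beta_j\mid Y},P_{\beta_j\mid Y_{-i}})\,\big|\,Y_{-j}\big],\qquad\tau_2=\mathrm{TV}(P_{Y_j\mid W,\beta_i},P_{Y_j\mid Y_{-j}}).$$

The inequalities of Pinsker and Jensen give $E\tau_1^2\le T_{ij}/2$. Independence of $\epsilon_i$ gives $P_{Y_j\mid W,\beta_i}=P_{Y_j\mid Y_{-j},\beta_i}$, so likewise $E\tau_2^2\le T_{ji}/2$. Therefore
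$$E\operatorname{Var}(V\mid\theta,\epsilon_{-i})\le E\big(V-\widetilde F(\beta_j)\big)^2\le T_{ij}+T_{ji}.$$

*The prior term.* Let $\theta+u$ be a posterior draw given $Y_{-j}$, and let $q_i$ be the density of $\epsilon_i$. The density of $u$ is proportional to
$$e^{-\theta^\top u-|u|^2/2}\prod_{i\ne j}q_i(\epsilon_i-a_i^\top u),$$
and $V$ is the probability that $a_j^\top u\le0$. Differentiating with $\epsilon$ fixed gives
$$\nabla_\theta V=-\operatorname{Cov}\big(u,\mathbf 1\{a_j^\top u\le0\}\big).$$
In this covariance we may replace $u$ by $E[u\mid a_j^\top u]$. Cauchy–Schwarz then gives
$$|\nabla_\theta V|^2\le V(1-V)\,\operatorname{tr}\operatorname{Cov}\big(E[\theta\mid\beta_j,Y_{-j}]\,\big|\,Y_{-j}\big).$$
The two factors are independent, with means $1/6$ and $D_j$. By the Gaussian Poincaré inequality, $E\operatorname{Var}(V\mid\epsilon)\le D_j/6$. Substitute both bounds into (4). ∎

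### D.2 Revealing the Signal

First fix $G$. Suppose that $K$ is nonsingular and that the noise densities are bounded and positive. Take $A=K^{1/2}$.

For $B\subseteq[n]$ and $0<s\le1$, observe $Y_B^s$ together with the exact values $\mu_{B^c}$. Define
$$U_i(B,s)=\mathcal I(\theta;Y_i^s\mid Y^s_{B\setminus i},\mu_{B^c}),\qquad m(B,s)=E\big|\theta-E[\theta\mid Y_B^s,\mu_{B^c}]\big|^2.$$
Given $\mu_{B^c}$, the unknown part of $\theta$ is standard normal on a subspace of dimension $|B|$. Each $\mu_i$ with $i\in B$ remains nondegenerate. So Lemmas B.1 and D.1 apply to this conditional model.

The chain rule gives
$$T_{ij}=U_i(B,s)-U_i(B\setminus j,s).\tag{5}$$
Let $m_{-j}(B,s)$ be the mean squared error when $Y_j^s$ is omitted. By Lemma B.1, $U_j(B,\cdot)$ is absolutely continuous, and almost everywhere
$$2s\,\partial_sU_j(B,s)=m_{-j}(B,s)-m(B,s)\ge0.$$
Orthogonality gives $D_j=m_{-j}(B,s)-m(B\setminus j,s)$. Hence
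$$D_j=2s\,\partial_sU_j(B,s)+m(B,s)-m(B\setminus j,s).\tag{6}$$

Let $u(k,s)$ be the average of $U_i(B,s)$ over $|B|=k$ and $i\in B$. Let $r(k,s)$ be the average of $s\,m(B,s)$ over $|B|=k$.

Both functions are non-negative and non-decreasing in each argument. For $u$, this follows from (5) and the derivative formula. For $r$, note that $s\,m(B,s)$ is the error in estimating $\sqrt s\,\theta$. This error decreases when we reveal a value $\mu_j$, or an independent Gaussian summand of $\sqrt s\,\theta$.

Average Lemma D.1 over $B$ and $j$, using (5) and (6). For $k\ge2$ and almost every $s$,
$$\frac1{12}\le2(k-1)\big[u(k,s)-u(k-1,s)\big]+\frac s3\,\partial_su(k,s)+\frac{r(k,s)-r(k-1,s)}{6s}.$$
Put $u_k=u(k,k/n)$ and $r_k=r(k,k/n)$. Average over $s\in[(k-1)/n,k/n]$, use monotonicity, and divide by $k$:
$$\frac1{12k}\le\frac73(u_k-u_{k-1})+\frac{n(r_k-r_{k-1})}{6k(k-1)}.$$
Summing over $k_0<k\le n$, for any $1\le k_0\le n$, gives
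$$\frac1{12}\log\frac{n+1}{k_0+1}\le\frac73u_n+\frac{nr_n}{6k_0^2}.$$

Here $u_n$ is the average leave-one-out information, and $r_n=E|\theta-E[\theta\mid Y]|^2$. Apply this bound to $N$ independent copies of the whole model. The first quantity is unchanged, while $n$ and the second are multiplied by $N$. Take $k_0=\lceil\alpha Nn\rceil$ and let $N\to\infty$. For every $0<\alpha<1$,
$$\frac1{12}\log\frac1\alpha\le\frac73u_n+\frac{r_n}{6n\alpha^2}.\tag{7}$$

### D.3 Completing the Proof

In general, fix $G$, replace $K$ by $K+\eta I$, and add independent $N(0,\eta)$ variables to the noises. Apply (7). Bound $r_n$ by the error of the linear estimator $L(Y-E[\epsilon\mid G])$, with $L$ computed from the perturbed kernel. That error is continuous at $\eta=0$.

Each leave-one-out information equals $h(Y)-h(Y_{-i})-h(\epsilon_i)$, where $h$ is differential entropy. These terms also converge as $\eta\to0$. Indeed, $h(X+\sqrt\eta Z)\to h(X)$ whenever $X$ has finite covariance and finite entropy and $Z$ is an independent standard normal vector.

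Now average over $G$. By Section C, the linear estimator has average error at most $\operatorname{tr}(I-LA)=n(1-\bar H)$. Writing $\bar U=n^{-1}\sum_iU_i$, we obtain
$$\frac1{12}\log\frac1\alpha\le\frac73\bar U+\frac{1-\bar H}{6\alpha^2}.$$

Put $t=-\log(1-\bar H)$. If $t\ge24$, choose $\alpha=2e^{-t/2}$. Then
$$\bar U\ge\frac{t-1-\log4}{56}\ge\frac{t-3}{56}\ge\frac t{64}.$$
For every $t$, Theorem 2(b) gives $\bar U\ge\bar H/2=(1-e^{-t})/2$. This concave function is at least $t/64$ at $t=0$ and at $t=24$, and hence on the interval between them. ∎

## E Proof of Theorem 4

**Monotonicity.** Condition on $X_1,\dots,X_n$. Apply (2) to the signal $\mu/\sqrt{n-1}$, deleting one uniformly chosen observation. Averaging over the design gives $\mathcal I_{n-1}\le\mathcal I_n$.

**Upper bound.** This step is a form of Efroimovich's inequality [20]. Suppose $J<\infty$, and fix the design. The van Trees inequality [22] bounds the error covariance below by the inverse of the prior information plus the expected data information. For the signal $A\theta/\sqrt n$, it reads
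$$M_{[n]}(t)\succeq(I+tJA^\top A/n)^{-1}.$$
Lemma B.1 then gives $\mathcal I_n\le\frac12E\log\det(I+JK/n)$.

Truncate the Mercer expansion after $r$ terms, and put $\phi(x)=(\sqrt{\lambda_j}e_j(x))_{j\le r}$. By concavity,
$$E\log\det\Big(I_r+\frac Jn\sum_i\phi(X_i)\phi(X_i)^\top\Big)\le\sum_{j\le r}\log(1+J\lambda_j).$$
Monotone convergence in $r$ gives the upper bound.

**Lower bound.** Let $Y_i=n^{-1/2}\mu(X_i)+\epsilon_i$. Take $\psi\in C_c^1(\mathbb R)$ with $E\psi(\epsilon)^2>0$, and put
$$W_j=n^{-1/2}\sum_ie_j(X_i)\big(\psi(Y_i)-E\psi(\epsilon)\big),\qquad j\le r.$$
We have
$$\psi(Y_i)=\psi(\epsilon_i)+n^{-1/2}\mu(X_i)\int_0^1\psi'\big(\epsilon_i+vn^{-1/2}\mu(X_i)\big)\,dv.$$
Apply the central limit theorem to the first term. Apply dominated convergence and the law of large numbers to the second. Jointly with the independent coefficients $c_j=\int\mu e_j\,dP\sim N(0,\lambda_j)$, we obtain
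$$(W_j)_{j\le r}\ \Rightarrow\ \big(c_jE\psi'(\epsilon)+Z_j\big)_{j\le r}.$$
The $Z_j$ are i.i.d. $N(0,\operatorname{Var}\psi(\epsilon))$ and independent of the $c_j$.

Data processing and lower semicontinuity now give
$$\liminf_n\mathcal I_n\ge\frac12\sum_{j\le r}\log\Big(1+\lambda_j\frac{(E\psi'(\epsilon))^2}{E\psi(\epsilon)^2}\Big).$$
By Huber's characterization of Fisher information [21], the supremum of the ratio over such $\psi$ equals $J$, including when $J=\infty$. Take this supremum, and then the supremum over $r$. ∎
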